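# A Short Proof of the Lasso Error Bound in High-Dimensional Misspecified Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the classifier obtained by fitting a Lasso-penalized linear regression to binary labels. Furmańczyk and Rejchel bounded its $l_q$ estimation error without assuming any model for the labels. We give a short, self-contained proof of their theorem. It consists of one inequality for the gradient of the empirical risk, evaluated at two points: the target and the estimator. The random cone invertibility factor, its perturbation analysis and the sign conditions for the Lasso are not needed. The proof gives explicit constants and covers all $q$ at once under a weaker condition on the sample size. We also recover the accompanying results on prediction and variable selection.

**Keywords:** cone invertibility factor; Lasso; misclassification risk; model misspecification; variable selection

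## 1. Introduction

Classification problems with many more predictors than observations are often handled by regressing the class labels on the predictors with the Lasso [1]. This is fast, but the conditional mean of a binary label is rarely linear. A theory of the method must therefore allow the model to be wrong.

Let $X\in\mathbb R^p$ be the vector of predictors and $Y\in\{-1,1\}$ the label. Put $X_0=1$ and $\tilde X=(X_0,X_1,\ldots,X_p)^\top$. We observe $n$ independent copies of $(X,Y)$ and write $E_n$ for the average over them. The population and empirical quadratic risks are

$$Q(b)=E(Y-b^\top\tilde X)^2,\qquad \hat Q(b)=E_n(Y-b^\top\tilde X)^2 .$$

For $\lambda>0$, the target and its Lasso estimator are

$$b_*=\arg\min_{b\in\mathbb R^{p+1}}Q(b),\qquad \hat b\in\arg\min_{b\in\mathbb R^{p+1}}\Big\{\hat Q(b)+\lambda\sum_{j=1}^p|b_j|\Big\}. \tag{1}$$

The main theorem of Furmańczyk and Rejchel ([2], Theorem 3) bounds $|\hat b-b_*|_q$ in terms of the population cone invertibility factor (CIF). Their guarantees for prediction and variable selection with $\hat b$ rest on it. Our aim is to prove this theorem more simply.

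The proof in [2] has three stages. The gradient at $b_*$ is bounded by a concentration argument. The Karush–Kuhn–Tucker conditions then give an error bound in terms of the *random* CIF, as in [3]. Finally, a second concentration argument and a perturbation inequality modelled on ([4], Lemma 4.1) compare the random CIF with the population one. The same plan is used for the rank-based Lasso in [5]. The last stage is also studied in [6], for the closely related sensitivities of [7].

We start instead from the inequality

$$|\nabla\hat Q(b)-\nabla Q(b)|_\infty<\delta\,(3+|b-b_*|_1)\qquad\text{for all } b\in\mathbb R^{p+1}. \tag{2}$$

It holds with high probability for $\delta$ of order $\sqrt{\log(p)/n}$. One moment calculation proves it, once the intercept and the residual are treated as two more predictors. At $b=b_*$, it places the error in the usual cone. At $b=\hat b$, it bounds the *population* gradient at the estimator. Every $l_q$ bound then follows from the definition of the population CIF.

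The ingredients have precedents. The cone argument is classical [3,8], and the moment calculation is the standard one behind Bernstein's inequality ([9], Chapter 2). The closest work to our approach is van de Geer's supremum norm bound for random design ([10], Section 2.5; [11], Section 4.4). It uses the population Gram matrix at the price of a term proportional to the $l_1$ error, which is bounded separately. Population moment functions are evaluated at Dantzig-type estimators in [12], and an error term is absorbed by means of a sensitivity in [13]. Our contribution is to combine these ideas into a proof of the full theorem of [2] that needs no preliminary error bound and quotes no auxiliary theorem.

Section 2 lists the assumptions. Section 3 reduces prediction to estimation, Section 4 contains the main theorem, and Section 5 applies it to variable selection. All proofs are in Appendix A. The proof of the main theorem, in Appendix A.2, does not depend on Section 3.

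## 2. Assumptions and Notation

We use the following notation:

- vectors in $\mathbb R^{p+1}$ are indexed by $0,\ldots,p$, and $e_0,\ldots,e_p$ is the standard basis;
- $|b|_q$ is the $l_q$-norm over all coordinates, $q\in[1,\infty]$, with $1/\infty=0$;
- $b_A$ consists of the coordinates of $b$ with indices in $A$;
- $T=\{1\le j\le p:(b_*)_j\ne0\}$, $T^c=\{1,\ldots,p\}\setminus T$ and $\tilde T=T\cup\{0\}$;
- $H=E[XX^\top]$, $H_T=E[X_TX_T^\top]$ and $\tilde H=E[\tilde X\tilde X^\top]$.

The assumptions are those of [2].

**Assumption 1.** *The matrix $H$ is positive definite with unit diagonal, and $E\exp(uX_j)\le\exp(\sigma^2u^2/2)$ for all $u\in\mathbb R$ and $1\le j\le p$.*

**Assumption 2.** *Assumption 1 holds, and $E\exp(v^\top X_T)\le\exp(\sigma^2v^\top H_Tv/2)$ for all $v\in\mathbb R^{|T|}$.*

Here $\sigma$ is the largest of the subgaussian coefficients, as in [2]. Expanding at $u=0$ gives $EX=0$ and $\sigma\ge1$. Hence $\tilde H$ is block diagonal with blocks $1$ and $H$, and it is positive definite.

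Let $\mathcal G$ be the class of random variables $Z$ such that

$$E\cosh(uZ)\le\exp(\sigma^2u^2/2)\qquad\text{for all }u\in\mathbb R. \tag{3}$$

This class contains $X_1,\ldots,X_p$. Since $\cosh u\le\exp(u^2/2)$, it also contains $X_0$ and $Y$, with no centring. As $\cosh$ is even and convex, $\mathcal G$ is closed under linear combinations whose coefficients have $l_1$-norm at most one.

## 3. Prediction

A vector $b$ predicts the label $1$ when $b^\top\tilde X\ge0$, and $-1$ otherwise. Let $R(b)$ be its misclassification probability, $R_B$ the Bayes risk and $\eta(x)=P(Y=1\mid X=x)$. The excess risk of an estimator is $\mathcal E(\hat b)=ER(\hat b)-R_B$.

In the next theorem $\hat b$ may be any estimator and $b_*$ any fixed vector, so the logistic loss is covered as well. We write $\eta_{\log}(u)=1/(1+e^{-u})$ and $KL(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

**Theorem 1.** *Let Assumption 1 hold, let $c>0$ and put $\Omega=\{|\hat b-b_*|_1\le c\}$. Let $A$ be either of the numbers*

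$$\sqrt{E\big[2\eta(X)-1-b_*^\top\tilde X\big]^2},\qquad \sqrt{2E\,KL\big(\eta(X),\eta_{\log}(b_*^\top\tilde X)\big)}.$$

*Then*

$$\mathcal E(\hat b)\le P(\Omega^c)+c+A. \tag{4}$$

*If $b_*^\top\tilde X$ has a density bounded by $\tilde h$ on $[-2\sigma c\sqrt{\log p},\,2\sigma c\sqrt{\log p}]$, then also*

$$\mathcal E(\hat b)\le P(\Omega^c)+4\sigma\tilde hc\sqrt{\log p}+2/p^2+A. \tag{5}$$

Inequality (5) implies both excess risk bounds of ([2], Theorem 2), with the interval specified in their Lemma A1. Inequality (4) needs no density. The proof adapts the classical plug-in argument ([14], Theorem 2.2) in place of the comparison theorem of [15] used in [2]. It remains to show that $\Omega$ is likely for a small $c$.

## 4. On the Estimation Error

We return to the vectors in (1). For $\xi>1$, the cone and the population CIF are

$$C(\xi)=\{b\in\mathbb R^{p+1}:|b_{T^c}|_1\le\xi|b_{\tilde T}|_1\},\qquad F_q(\xi)=\inf_{0\ne b\in C(\xi)}\frac{|T|^{1/q}|\tilde Hb|_\infty}{|b|_q}. \tag{6}$$

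As in [2], this normalization presupposes that $T$ is nonempty. Then $F_q(\xi)>0$, because $\tilde H$ is invertible.

**Theorem 2.** *Let Assumption 2 hold, and let $a\in(0,1)$ and $\xi>1$. If*

$$n\ge\frac{484\,|T|^2\sigma^4\log(p/a)}{F_1^2(\xi)} \tag{7}$$

*and*

$$\lambda\ge66\,\frac{\xi+1}{\xi-1}\,\sigma^2\sqrt{\frac{\log(p/a)}n}, \tag{8}$$

*then with probability at least $1-4a$ every minimizer $\hat b$ in (1) satisfies*

$$|\hat b-b_*|_q<\frac{2\xi|T|^{1/q}\lambda}{(\xi+1)F_q(\xi)}\qquad\text{for all }q\in[1,\infty]. \tag{9}$$

*Moreover, (7) holds whenever, for some $q\in[1,\infty]$,*

$$n\ge\frac{1936\,|T|^2\sigma^4(1+\xi)^2\log(p/a)}{F_q^2(\xi)}. \tag{10}$$

Conditions (10) and (8) are the hypotheses of ([2], Theorem 3). Thus Theorem 2 contains that result, with the universal constants $K_1=1936$, $K_2=66$ and $K_3=4$.

The proof in [2] uses four lemmas and takes three tools from the literature: a Bernstein-type inequality, an exponential moment bound for squares and the CIF perturbation argument. The proof below uses one lemma, which is proved from the definitions. There is one concentration calculation, the intercept needs no separate case, and $q$ plays no role until the error bound is read off from (6).

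Condition (7) can be weaker than (10) by an unbounded factor, as a variant of ([6], Example 3) shows. Let $X$ be Gaussian and $|T|=k^2$ with $k\ge2$. Suppose that $k$ disjoint pairs of predictors in $T$ have correlation $1-1/k$, and all other correlations vanish. Then $|b_j|\le k|\tilde Hb|_\infty$ for the $2k$ paired indices, and $|b_j|\le|\tilde Hb|_\infty$ for the others. Hence $|b_{\tilde T}|_1\le3|T||\tilde Hb|_\infty$ and $F_1(\xi)\ge1/(3+3\xi)$. Taking $b=e_j-e_l$ for a pair $(j,l)$ gives $F_\infty(\xi)\le1/k$. For fixed $\xi$, the $l_\infty$ bound therefore holds with $n$ of order $|T|^2\log(p/a)$, whereas (10) with $q=\infty$ requires order $|T|^3\log(p/a)$.

Finally, Theorem 2 allows us to use Theorem 1 with $c=2|T|\lambda/F_1(\xi)$ and $P(\Omega^c)\le4a$.

## 5. Variable Selection

The case $q=\infty$ separates the predictors in $T$ from the rest. Put

$$b_{\min}=\min_{j\in T}|(b_*)_j|,\qquad r=\frac{2\xi\lambda}{(\xi+1)F_\infty(\xi)}.$$

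**Corollary 1.** *Under the conditions of Theorem 2, let $b_{\min}\ge2r$ and $r\le\tau\le b_{\min}-r$. Then with probability at least $1-4a$,*

$$|\hat b_k|<\tau<|\hat b_j|\qquad\text{for all }j\in T,\ k\in T^c.$$

*In particular, thresholding $\hat b_1,\ldots,\hat b_p$ at $\tau$ selects exactly $T$.*

These are the separation and thresholding conclusions of ([2], Corollaries 2 and 3). In a single index model, $T$ is identified there with the support of the index vector, using [16] and additional assumptions. That identification concerns only the distribution of $(X,Y)$ and applies here unchanged.

## Appendix A. Proofs

### Appendix A.1. Results from Section 3

**Proof of Theorem 1.** Put $m=2\eta(X)-1$ and $f=b_*^\top\tilde X$. Let $w=f$ for the first choice of $A$, and $w=2\eta_{\log}(f)-1=\tanh(f/2)$ for the second. In both cases $w$ lies between $0$ and $f$, and

$$E|m-w|\le\sqrt{E(m-w)^2}\le A.$$

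In the second case this uses Taylor's formula: $KL(x,y)=(x-y)^2/(2z(1-z))\ge2(x-y)^2$ for some $z$ between $x$ and $y$.

Fix the sample, so that expectations refer to a new observation, and put $\Delta=(\hat b-b_*)^\top\tilde X$. Counting zero as positive, $R(\hat b)-R_B$ is the integral of $|m|$ over the event where $m$ and $f+\Delta$ have different signs. On this event $f$ differs in sign from one of them. If it differs from $m$, then $mw\le0$, so $|m|\le|m-w|$. If it differs from $f+\Delta$, then $|f|\le|\Delta|$. Since always $|m|\le|m-w|+\min(1,|f|)$, we obtain

$$R(\hat b)-R_B\le A+E\big[\min(1,|f|)\,\mathbb I(|f|\le|\Delta|)\big]. \tag{A1}$$

Suppose that the sample is in $\Omega$. The last term of (A1) is at most $E|\Delta|\le c$, because $E|X_j|\le1$ for all $j$. For $v=2\sigma\sqrt{\log p}$, it is also at most $P(|f|\le cv)+P(|\Delta|>cv)$. Under the density condition, the first probability is at most $2\tilde hcv$. Since $\Delta/c\in\mathcal G$, Markov's inequality with $u=v/\sigma^2$ bounds the second by $2\exp(-uv+\sigma^2u^2/2)=2/p^2$.

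On $\Omega^c$ we use $R(\hat b)-R_B\le1$. Averaging over the sample gives (4) and (5). $\square$

### Appendix A.2. Results from Section 4

Throughout this subsection $t=\sqrt{\log(p/a)/n}$ and $\delta=22\sigma^2t$.

**Lemma A1.** *If Assumption 2 holds and $t\le1/2$, then (2) holds with probability at least $1-4a$.*

**Proof.** Adjoin the scaled residual $X_{p+1}=(Y-b_*^\top\tilde X)/3$ to the list $X_0,\ldots,X_p$. We first check that it also belongs to $\mathcal G$. Let $S=\sum_{j\in T}(b_*)_jX_j$, so that $ES=0$. As $\nabla Q(b_*)=0$, the residual is orthogonal to $1$ and to $S$. Hence

$$(b_*)_0=EY\in[-1,1],\qquad ES^2=E[YS]\le\sqrt{ES^2}.$$

Thus $ES^2\le1$, and Assumption 2 gives $S\in\mathcal G$. Therefore $X_{p+1}=(Y-(b_*)_0X_0-S)/3\in\mathcal G$.

Let $Z\in\mathcal G$ and let $l\ge1$ be an integer. Keep only the term of degree $2l$ in the series of $\cosh$ in (3), and take $u^2=2l/\sigma^2$. This gives

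$$EZ^{2l}\le\frac{(2l)!}{(2l)^l}\,(e\sigma^2)^l\le l!\,(e\sigma^2)^l .$$

By the Cauchy–Schwarz inequality, each of the variables

$$W=\pm X_jX_k/(e\sigma^2),\qquad 0\le j\le p,\quad 0\le k\le p+1,$$

satisfies $E|W|^l\le l!$. Since $t\le1/2$,

$$Ee^{tW}\le1+tEW+\sum_{l\ge2}t^l\le\exp(tEW+2t^2).$$

Markov's inequality for $\exp(nt\,E_nW)$ and independence now give

$$P(E_nW-EW>4t)\le\exp(-4nt^2+2nt^2)=a^2/p^2 .$$

There are $2(p+1)(p+2)\le12p^2$ variables $W$. So, outside an event of probability at most $\min(1,12a^2)\le4a$, all the above pairs satisfy

$$|(E_n-E)[X_jX_k]|\le4e\sigma^2t<\delta/2 .$$

This implies (2), because for every $b$ and $0\le j\le p$,

$$\nabla_j\hat Q(b)-\nabla_jQ(b)=-6(E_n-E)[X_jX_{p+1}]+2\sum_{k=0}^p(b-b_*)_k\,(E_n-E)[X_jX_k].\qquad\square$$

**Proof of Theorem 2.** Put $\rho=(\xi-1)/(\xi+1)$. Conditions (7) and (8) say exactly that

$$\delta\le F_1(\xi)/|T|,\qquad 3\delta\le\rho\lambda. \tag{A2}$$

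Taking $b=e_0$ in (6) shows that $F_1(\xi)\le|T|$. Hence $\delta\le1$ and $t\le1/22$, so Lemma A1 applies. We work on the event (2) and write $\theta=\hat b-b_*$.

*Evaluation at $b_*$.* By (2) and (A2), $|\nabla\hat Q(b_*)|_\infty\le\rho\lambda$. The triangle inequality, the minimality of $\hat b$ and the convexity of $\hat Q$ give, in this order,

$$\lambda\big(|\theta_{T^c}|_1-|\theta_{\tilde T}|_1\big)\le\lambda\sum_{j=1}^p\big(|\hat b_j|-|(b_*)_j|\big)\le\hat Q(b_*)-\hat Q(\hat b)\le-\theta^\top\nabla\hat Q(b_*)\le\rho\lambda|\theta|_1 .$$

As $(1+\rho)/(1-\rho)=\xi$, this means that $\theta\in C(\xi)$. By (6) and (A2), it follows that $\delta|\theta|_1\le|\tilde H\theta|_\infty$.

*Evaluation at $\hat b$.* Minimality gives $\hat Q(\hat b+se_j)-\hat Q(\hat b)\ge-\lambda|s|$ for all real $s$ and all $j$. Hence $|\nabla\hat Q(\hat b)|_\infty\le\lambda$. Since $\nabla Q(\hat b)=2\tilde H\theta$, inequality (2) yields

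$$2|\tilde H\theta|_\infty<\lambda+3\delta+\delta|\theta|_1\le(1+\rho)\lambda+|\tilde H\theta|_\infty .$$

Thus $|\tilde H\theta|_\infty<(1+\rho)\lambda=2\xi\lambda/(\xi+1)$. As $\theta\in C(\xi)$, definition (6) gives (9) for every $q$.

It remains to compare (7) with (10). For $b\in C(\xi)$, Hölder's inequality and $|\tilde T|\le2|T|$ give

$$|b|_1\le(1+\xi)|b_{\tilde T}|_1\le2(1+\xi)|T|^{1-1/q}|b|_q .$$

Hence $F_q(\xi)\le2(1+\xi)F_1(\xi)$, so (10) implies (7). $\square$

### Appendix A.3. Results from Section 5

**Proof of Corollary 1.** By (9), $|\hat b-b_*|_\infty<r$. Therefore $|\hat b_k|<r\le\tau$ for $k\in T^c$, and $|\hat b_j|>b_{\min}-r\ge\tau$ for $j\in T$. $\square$
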